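\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{deff}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Lp}{\mathcal{L}_p}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\mue}{\mu_{\mathrm{et}}}
\newcommand{\mut}{\mu_{\mathrm{tt}}}
\newcommand{\mup}{\mu_{\mathrm{per}}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{\normalsize\textbf{THE $\Lp$-GAIN ADVANTAGE OF EVENT TRIGGERING UNDER A MINIMUM INTER-EVENT TIME: A THRESHOLD AT $p=2$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
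Event-triggered designs are commonly certified by two numbers, an $\Lp$-gain and a minimum inter-event time $\tau$. This paper asks how much better such a certificate can be than that of a clock. We compare all deterministic, internally $\Lp$-stable event-triggered schemes with periodic state feedback through a generalized hold. For linear time-invariant plants the answer changes at $p=2$. If $1<p\le 2$, sampling with period $\tau$ comes within a factor of three of the best event-triggered gain, whatever the plant. If $2<p<\infty$, there are stable plants on which event triggering beats every time-triggered schedule with the same minimum spacing by an arbitrarily large factor. Shortening the period to $(1-\varepsilon)\tau$ then restores a plant-independent bound of order $\varepsilon^{-(1/2-1/p)}$, and this order is sharp. The upper bounds extend, for small disturbances, to control-affine nonlinear plants with a stabilizable linearization.
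\end{abstract}

\section{Introduction}

Event-triggered control lets the measurements decide when the feedback loop is closed. Its original justification was a comparison: for a scalar plant driven by white noise, events give a smaller variance than a clock that transmits equally often \cite{astrom}. A deterministic theory followed, dealing with stability \cite{tabuada,girard} and with disturbance attenuation \cite{wang,dolk,abdelrahim,GM}.

A design in this theory has to bound the $\Lp$-gain of the loop and also to guarantee a minimum inter-event time (MIET). The second requirement is delicate when disturbances are present \cite{borgers}. It can be enforced by a dwell-time, as in \cite{dolk,abdelrahim}. Ghodrat and Marquez \cite{GM} obtain it instead from a dynamic threshold, for general $p$, and allow a bias term in the gain inequality. They aim to avoid both the loss of gain tied to a dwell-time and the degeneration into periodic sampling, and they show that the inter-event times can be enlarged over a prescribed finite period. These results are sufficient conditions. They leave open whether any triggering rule can guarantee a gain and a MIET that a well-designed time-triggered controller cannot.

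Sharp comparisons are available for linear plants and $p=2$. Uniform sampling is optimal among fixed schedules when the hold is optimized \cite{mirkin,AH2}. Event-triggered controllers can match the optimal periodic gain without transmitting more often \cite{mi,balaghi}. Antunes and Hespanha \cite{AH} prove, in discrete time and under regularity assumptions, that they cannot improve both the gain and the worst-case average rate. These arguments rest on Riccati equations or related Hilbert space structure. We know of no corresponding result for other exponents.

\emph{Statement of contributions:}
We determine, for every $1<p<\infty$, whether the advantage of event triggering at a given MIET is bounded uniformly over linear plants. Let $\mue(\tau)$ be the best gain of a deterministic, internally $\Lp$-stable scheme with MIET $\tau$. The triggering rule, the messages, the hold and the bias are unrestricted. Let $\mup(\tau)$ be the best gain of state feedback sampled with period $\tau$ and applied through a generalized hold.

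\emph{Bounded advantage.} For $1<p\le2$ and every linear plant, $\mup(\tau)\le 3\mue(\tau)$ (Theorem \ref{thm1}).

\emph{Unbounded advantage.} For each $p>2$ no such inequality holds, even if the periodic schedule is replaced by the best aperiodic schedule with gaps at least $\tau$ (Theorem \ref{thm3}). The advantage is thus due to feedback in the choice of the transmission times.

\emph{The effect of a faster clock.} For $p>2$, the supremum over linear plants of the ratio $\mup((1-\varepsilon)\tau)/\mue(\tau)$ is of exact order $\varepsilon^{-(1/2-1/p)}$ as $\varepsilon\to0$ (Theorems \ref{thm2} and \ref{thm3}).

The upper bounds are proved for schemes acting on nonlinear plants, with $\mup$ referring to the linearization. If the linearization is stabilizable, periodic feedback attains the same bounds, up to an arbitrarily small loss, on the nonlinear plant for small disturbances (Proposition \ref{prop}). In place of Riccati equations, the proofs use a minimax reduction to random disturbances and martingale inequalities.

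\textit{Notation.}
Throughout, $1<p<\infty$. The Euclidean norm is $|\cdot|$. The norms of $\Lp[0,\infty)$ and $\Lp[0,T]$ are $\|\cdot\|_p$ and $\|\cdot\|_{p,T}$. Signals are identified almost everywhere and vanish for negative time. $\cD$ is the space of bounded measurable disturbances with compact support. We write $1_S$ for the indicator of $S$ and $*$ for convolution. For a random signal $y$, put $\nn{y}_T=(\E\|y\|_{p,T}^p)^{1/p}$.

\section{Event-triggered control system}

Consider the finite-dimensional plant
\begin{equation}\label{plant}
\dot\xi=f(\xi,d)+g(\xi)u,\qquad z=h(\xi,d)+g_z(\xi)u,\qquad \xi(0)=0,
\end{equation}
with state $\xi$, control $u$, disturbance $d$ and performance output $z$. All four functions are locally Lipschitz, and $f,h$ vanish and are differentiable at $(0,0)$. The linearization is
\begin{equation}\label{lin}
\dot x=Ax+Ed+Bu,\qquad z=Cx+Fd+Du,
\end{equation}
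with $B=g(0)$ and $D=g_z(0)$. Its output from $x(0)=0$ is denoted by $Z(d,u)$. The map $Z$ is linear, causal and time-invariant.

To cover every triggering rule at once, we describe a closed loop only by its flow of information.

\begin{deff}\label{scheme}
A \emph{scheme} assigns to each $d\in\cD$ a control $u^d$, for which the solution of (\ref{plant}) exists for all time, and a set $\cT^d\subset[0,\infty)$ of transmission times. Whenever $d=d'$ on $[0,s]$, it satisfies:
\begin{itemize}
\item[(S1)] $\cT^d\cap[0,s]=\cT^{d'}\cap[0,s]$;
\item[(S2)] if $t\ge s$ and neither $\cT^d$ nor $\cT^{d'}$ meets $(s,t)$, then $u^d=u^{d'}$ on $[0,t]$.
\end{itemize}
The scheme is \emph{time-triggered} if $\cT^d$ does not depend on $d$.
\end{deff}

Condition (S1) says that the sensor is causal. Condition (S2) says that the actuator cannot distinguish two disturbances until one of them causes a transmission. Taking $t=s$ shows that $u^d$ is causal. The sensor may know and transmit the whole past of $d$, and the actuator may draw conclusions from silence.

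A scheme has \emph{gain at most $\mu$} if there are finite constants $\eta,\Gamma$ such that, for all $d\in\cD$,
\begin{equation}\label{gain}
\|z\|_p^p\le\mu^p\|d\|_p^p+\eta,\qquad \|\xi\|_p^p+\|u\|_p^p\le\Gamma\|d\|_p^p+\eta .
\end{equation}
The first inequality is the performance requirement of \cite{GM}, with bias $\eta$. The second is what we mean by internal $\Lp$-stability. In line with the robust event-separation property of \cite{borgers,GM}, the scheme has \emph{MIET $\tau$} if there is $\bar d>0$ such that distinct points of $\cT^d$ are at least $\tau$ apart whenever $\|d\|_\infty\le\bar d$.

We compare three quantities, each equal to $\infty$ if the class in question is empty.
\begin{itemize}
\item $\mue(\tau)$ is the infimum of the gains of all schemes for (\ref{plant}) with MIET $\tau$.
\item $\mut(\tau)$ is the same infimum over time-triggered schemes.
\item $\mup(\sigma)$ is the infimum of the gains attained for (\ref{lin}), with $\eta=0$, by feedbacks
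\begin{equation}\label{per}
u(k\sigma+s)=\kappa(x(k\sigma))(s),\qquad 0\le s<\sigma,\quad k=0,1,\dots,
\end{equation}
where $\kappa$ maps states to signals in $\Lp[0,\sigma]$.
\end{itemize}
For a linear plant, $\mue(\tau)\le\mut(\tau)\le\mup(\tau)$.

\begin{rmk}
The feedback (\ref{per}) transmits only the current state. It uses a generalized hold, and $\kappa$ may be nonlinear. Event-triggered loops with a zero-order hold are covered by Definition \ref{scheme}, but we do not claim that the periodic controller can use a zero-order hold. Theorems \ref{thm1} and \ref{thm2} need (\ref{gain}) for the event-triggered scheme only when $\|d\|_\infty\le\bar d$.
\end{rmk}

\section{From triggering mechanisms to periodic feedback}\label{sec:red}

This section prepares the proofs of the upper bounds. Fix $\tau>0$ and $\mu>\mue(\tau)$, and take a scheme with MIET $\tau$ and gain $\mu_0<\mu$. By (\ref{gain}), the augmented output $(z,c\xi,cu)$ has norm at most $(\mu_0+2c\Gamma^{1/p})\|d\|_p$ plus a constant. For small $c>0$ it therefore satisfies the first inequality of (\ref{gain}) with gain $\mu$ and some finite bias. Conversely, a gain bound for the augmented output implies both inequalities of (\ref{gain}) for the original output. In this section and in the proofs of Theorems \ref{thm1} and \ref{thm2} we may thus assume that
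\begin{equation}\label{reg}
c\xi\ \text{ and }\ cu\ \text{ are components of } z .
\end{equation}

The first lemma removes the nonlinearity and almost all of the bias. It is proved in the Appendix.

\begin{lem}\label{lem:lin}
Let $T,L,\delta>0$. There is a map $d\mapsto(u^d,\cT^d)$, defined for $d\in\cD$ with $\|d\|_\infty\le L$, that satisfies (S1) and (S2), has transmissions at least $\tau$ apart, and obeys
\[
\|Z(d,u^d)\|_{p,T}\le\mu\|d\|_p+\delta .
\]
\end{lem}

Now fix a period $\sigma>0$ and put $I_j=[j\sigma,(j+1)\sigma)$. A \emph{random disturbance} on $[0,T]$, where $T=N\sigma$, takes finitely many values in $\cD$, all supported in $[0,T]$. Let $\cF_j$ be the $\sigma$-field generated by its restriction to $[0,j\sigma)$, and set
\[
d_j=d\,1_{I_j},\qquad \D_j=\E[\,\cdot\,|\cF_{j+1}]-\E[\,\cdot\,|\cF_j],\qquad 0\le j<N .
\]
A random control is \emph{admissible} if its restriction to each $I_j$ is $\cF_j$-measurable. The next lemma, also proved in the Appendix, allows us to design the periodic controller for a known distribution of disturbances. This use of minimax duality is familiar from online learning \cite{abernethy}.

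\begin{lem}\label{lem:minimax}
Let $\nu>0$. Suppose that for every $T=N\sigma$, every $\delta>0$ and every random disturbance on $[0,T]$, some admissible $u$ satisfies $\nn{Z(d,u)}_T\le\nu\nn{d}_T+\delta$. Then $\mup(\sigma)\le\nu$.
\end{lem}

The predictable part of a random disturbance can be handled by simulating the event-triggered scheme. Only a martingale remains.

\begin{lem}\label{lem:doob}
Let $\nu>0$. Suppose that for all $T,\delta,d$ as in Lemma \ref{lem:minimax} there are $\cF_{j+1}$-measurable controls $v_j$, vanishing on $[0,(j+1)\sigma)$, such that
\[
\nn{\textstyle\sum_j\D_jZ(d_j,v_j)}_T\le\nu\nn{d}_T+\delta .
\]
Then $\mup(\sigma)\le\mu+\nu$.
\end{lem}

\begin{proof}
Let $\hat d=\sum_j\E[d_j|\cF_j]$. Then $d=\hat d+\sum_j\D_jd_j$, and $\nn{\hat d}_T\le\nn{d}_T$ by Jensen's inequality. Apply the map of Lemma \ref{lem:lin} to each value of $\hat d$ and put
\[
u=u^{\hat d}+\textstyle\sum_j\D_jv_j .
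\]
The restriction of $\hat d$ to $[0,(k+1)\sigma)$ is $\cF_k$-measurable, so $u^{\hat d}$ is admissible by causality. Only the terms with $j+1\le k$ contribute to the sum on $I_k$, so $u$ is admissible as well. By linearity,
\[
Z(d,u)=Z(\hat d,u^{\hat d})+\textstyle\sum_j\D_jZ(d_j,v_j).
\]
Hence $\nn{Z(d,u)}_T\le(\mu+\nu)\nn{d}_T+2\delta$, and Lemma \ref{lem:minimax} applies.
\end{proof}

\section{Main results}

\subsection{Bounded advantage for $1<p\le2$}

A scheme with MIET $\tau$ cannot react for $\tau$ time units after a transmission. A disturbance can exploit this by first provoking a transmission with a decoy.

\begin{lem}\label{lem:blind}
In the setting of Section \ref{sec:red}, for every $d\in\cD$ and $T,\delta>0$ there is a control $v$ that vanishes on $[0,\tau]$ and satisfies $\|Z(d,v)\|_{p,T}\le\mu\|d\|_p+\delta$.
\end{lem}

\begin{proof}
Let $0<\lambda<1$, and use Lemma \ref{lem:lin} with horizon $T+\tau$, amplitude $L\ge\|d\|_\infty$ and error $\delta'$. If neither $\cT^{\lambda d}$ nor $\cT^{-\lambda d}$ meets $(0,\tau)$, take $v=(u^{\lambda d}-u^{-\lambda d})/(2\lambda)$. It vanishes on $[0,\tau]$ by (S2), and $\|Z(d,v)\|_{p,T}\le\mu\|d\|_p+\delta'/\lambda$.

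Otherwise one of $\pm\lambda d$ causes a transmission at some $s\in(0,\tau)$. Let $w$ be that signal cut off at $s$, and let $d_\pm=w\pm d(\cdot-s)$. By (S1), both $d_+$ and $d_-$ cause a transmission at $s$, and hence none in $(s,s+\tau)$. Thus $u^{d_+}=u^{d_-}$ on $[0,s+\tau]$. Take $v=\frac12(u^{d_+}-u^{d_-})(s+\cdot)$. Linearity and time invariance give $\|Z(d,v)\|_{p,T}\le\mu(1+\lambda)\|d\|_p+\delta'$. It remains to choose $\lambda$ small and then $\delta'$ small.
\end{proof}

\begin{thm}\label{thm1}
Let $1<p\le2$. For every plant (\ref{plant}) and every $\tau>0$,
\[
\mup(\tau)\le C_p\,\mue(\tau),
\]
where $C_p=1+2^{2/p-1}<3$ for $p<2$, and $C_2=1$.
\end{thm}

\begin{proof}
Take $\sigma=\tau$ and any $\mu>\mue(\tau)$.

Suppose $p<2$. Given a random disturbance, apply Lemma \ref{lem:blind}, shifted by $j\tau$, to each value of $d_j$. This gives a control $v_j$ that is a function of $d_j$, vanishes on $[0,(j+1)\tau)$, and satisfies $\|Z(d_j,v_j)\|_{p,T}\le\mu\|d_j\|_p+\delta$. For arbitrary random signals $y_j$ we have
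\begin{equation}\label{type}
\nn{\textstyle\sum_j\D_jy_j}_T\le2^{2/p-1}\big(\sum_j\nn{y_j}_T^p\big)^{1/p}.
\end{equation}
Indeed, this holds for $p=1$ by the triangle inequality and for $p=2$ by orthogonality. The other cases follow from the Riesz--Thorin theorem for Hilbert-valued functions \cite[Ch.~5]{bergh}. Take $y_j=Z(d_j,v_j)$ and use $\sum_j\|d_j\|_p^p=\|d\|_p^p$. Since $\delta$ is arbitrary, Lemma \ref{lem:doob} applies with $\nu=2^{2/p-1}\mu$.

For $p=2$ we use the finite form of Arveson's distance formula \cite{arveson,parrott}. It states that, in a matrix $(X_{ij})_{0\le i,j<N}$ of bounded Hilbert space operators, the blocks with $i>j$ can be replaced so that the norm of the matrix becomes $\max_l\|(X_{ij})_{i\le l,\,j\ge l}\|$. Let $Y_0$ be the output space $\mathcal L_2[0,T]$. For $1\le l\le N$ let
\[
Y_l=\{Z(0,v):v\in\mathcal L_2[0,T],\ v=0\text{ on }[0,l\tau)\}.
\]
These spaces are closed by (\ref{reg}), and they decrease to $Y_N=\{0\}$. Write $X=Z(\cdot,0)$ as a matrix with columns $\mathcal L_2(I_j)$ and rows $Y_i\ominus Y_{i+1}$. The norm of the $l$-th corner is the supremum of $\operatorname{dist}(Xd,Y_{l+1})$ over unit vectors $d$ supported in $[l\tau,T]$. By Lemma \ref{lem:blind} and density, it is at most $\mu$. Hence there is an operator $K$, mapping each $\mathcal L_2(I_j)$ into $Y_{j+1}$, with $\|X+K\|\le\mu$. Writing $Kd_j=Z(0,v_j)$, the control $\sum_jv_j$ is admissible, and Lemma \ref{lem:minimax} applies with $\nu=\mu$.

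In both cases, let $\mu$ decrease to $\mue(\tau)$.
\end{proof}

\subsection{A faster clock for $p>2$}

For $p>2$, inequality (\ref{type}) fails with any constant, because the responses to different intervals may pile up at the same time. They must be controlled jointly, through their square function. We use Burkholder's inequalities \cite{burkholder}. If $\D_j$ are the martingale difference operators of any filtration, the random vectors $X,X_j$ are Euclidean, and $p>2$, then
\begin{align}
\E\big(\textstyle\sum_j|\D_jX|^2\big)^{p/2}&\le(p-1)^p\,\E|X|^p,\label{B1}\\
\E\big|\textstyle\sum_j\D_jX_j\big|^p&\le(p-1)^p\,\E\big(\textstyle\sum_j|X_j|^2\big)^{p/2}.\label{B2}
\end{align}
The square function bound (\ref{B1}) holds with the same norm constant $p-1$ at the conjugate exponent, and (\ref{B2}) is the dual of that statement.

\begin{thm}\label{thm2}
Let $2<p<\infty$ and $0<\varepsilon\le\frac12$. For every plant (\ref{plant}) and every $\tau>0$,
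\[
\mup((1-\varepsilon)\tau)\le14\,(p-1)^2\,\varepsilon^{-(1/2-1/p)}\,\mue(\tau).
\]
\end{thm}

\begin{proof}
Let $\mu>\mue(\tau)$, $\sigma=(1-\varepsilon)\tau$ and $\omega=\varepsilon\tau\le\sigma$. The set of offsets $\Theta=\{0,\omega,\dots,\lceil\sigma/\omega\rceil\omega\}$ lies in $[0,2\sigma)$ and has at most $2/\varepsilon$ elements.

Fix a random disturbance $d$ on $[0,T]$. Take the map of Lemma \ref{lem:lin} with horizon $T'=T+2\sigma$ and with $L$ bounding all values of $d$. Split the indices $0,\dots,N-1$ into residue classes modulo $3$. Until the last paragraph, the indices $i,j$ run over one class. Let $r_j$ be independent uniform signs, independent of $d$. Let $\cG_j^-$ be generated by $\cF_{j+1}$ and $(r_i)_{i<j}$, and let $\cG_j$ be generated by $\cG_j^-$ and $r_j$. These $\sigma$-fields form one increasing chain.

\emph{Step 1: a test disturbance.} We define $w$ successively on the slots $[j\sigma,(j+3)\sigma)$, and set it to zero outside them. Suppose $w$ is defined before $j\sigma$, and consider its two continuations by $d_j$ and by $-d_j$.
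\begin{itemize}
\item[(a)] If neither continuation causes a transmission in $(j\sigma,(j+1)\sigma)$, put $w_j^0=0$ and $\theta_j=0$.
\item[(b)] Otherwise choose, by a fixed rule, a continuation that does, and let $s$ be its first transmission in that interval. Let $w^0_j=\pm d_j1_{[0,s)}$ be this continuation cut off at $s$. Let $\theta_j$ be the least element of $\Theta$ with $j\sigma+\theta_j\ge s$.
\end{itemize}
In both cases set $w=w_j^0+r_jd_j(\cdot-\theta_j)$ on the slot. The two terms have disjoint supports, and $w^0_j$ and $\theta_j$ are $\cG_j^-$-measurable.

We claim that the restriction of $u^w$ to $[0,(j+1)\sigma+\theta_j)$ is $\cG_j^-$-measurable. Compare two outcomes in the same atom of $\cG_j^-$. In case (a), the two signals $w$ agree up to $j\sigma$, and by (S1) neither causes a transmission in $(j\sigma,(j+1)\sigma)$. In case (b), they agree up to $s$ and both cause a transmission at $s$. There is then none in $(s,s+\tau)$, and $(j+1)\sigma+\theta_j<s+\omega+\sigma=s+\tau$. In both cases the claim follows from (S2).

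\emph{Step 2: removing the decoys.} Put $w^0=\sum_jw_j^0$, $u'=u^w-u^{w^0}$ and $z'=Z(w-w^0,u')$. By causality, the restriction of $u^{w^0}$ to $[0,(j+3)\sigma)$ is $\cG_j^-$-measurable. Hence the claim of Step 1 also holds for $u'$. Since $\|w\|_p\le2\|d\|_p$ and $\|w^0\|_p\le\|d\|_p$,
\begin{equation}\label{zprime}
\nn{z'}_{T'}\le3\mu\nn{d}_T+2\delta .
\end{equation}

\emph{Step 3: separating the responses.} Let $\zeta_j=\E[r_jz'|\cG_j^-]$. Then $r_j\zeta_j=\E[z'|\cG_j]-\E[z'|\cG_j^-]$. Applying (\ref{B1}) at each time and integrating gives
\begin{equation}\label{sq}
\nn{(\textstyle\sum_j|\zeta_j|^2)^{1/2}}_{T'}\le(p-1)\nn{z'}_{T'} .
\end{equation}
We have $w-w^0=\sum_ir_id_i(\cdot-\theta_i)$. In the product $r_j(w-w^0)$, each term with $i\ne j$ has conditional mean zero, as one sees by averaging first over $r_{\max\{i,j\}}$. Thus $\E[r_j(w-w^0)|\cG_j^-]=d_j(\cdot-\theta_j)$. By Step 2, $\E[r_ju'|\cG_j^-]$ vanishes on $[0,(j+1)\sigma+\theta_j)$. Linearity and time invariance now give
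\[
y_j:=\zeta_j(\cdot+\theta_j)=Z(d_j,\tilde v_j)\quad\text{on }[0,T],
\]
for a random control $\tilde v_j$ that vanishes on $[0,(j+1)\sigma)$. Put $v_j=\E[\tilde v_j|\cF_{j+1}]$. This control has the form required in Lemma \ref{lem:doob}, and $\D_jZ(d_j,v_j)=\D_jy_j$.

\emph{Step 4: undoing the offsets.} For each outcome and each $\theta\in\Theta$, let $S_\theta=\sum_{j:\theta_j=\theta}|\zeta_j|^2$. Then $\sum_j|y_j(t)|^2=\sum_\theta S_\theta(t+\theta)$. Since $p/2>1$,
\[
\int_0^T\Big(\sum_j|y_j|^2\Big)^{p/2}
\le|\Theta|^{p/2-1}\sum_\theta\int_0^{T'}S_\theta^{p/2}
\le|\Theta|^{p/2-1}\int_0^{T'}\Big(\sum_j|\zeta_j|^2\Big)^{p/2}.
\]
Together with (\ref{B2}), (\ref{zprime}) and (\ref{sq}), this yields
\[
\nn{\textstyle\sum_j\D_jZ(d_j,v_j)}_T\le(p-1)^2(2/\varepsilon)^{1/2-1/p}\big(3\mu\nn{d}_T+2\delta\big).
\]

Add the three residue classes. Lemma \ref{lem:doob} applies with $\nu=9(p-1)^2(2/\varepsilon)^{1/2-1/p}\mu$. Since $1+9\sqrt2<14$, the theorem follows on letting $\mu$ decrease to $\mue(\tau)$.
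\end{proof}

\subsection{Unbounded advantage for $p>2$}

The bound of Theorem \ref{thm2} diverges as $\varepsilon\to0$. The next theorem shows that it must. Its proof is the construction in Section \ref{sec:ex}.

\begin{thm}\label{thm3}
Let $2<p<\infty$. There are $c_p,\alpha_p>0$ such that the following holds for all sufficiently large integers $M$.
\begin{itemize}
\item[(i)] Some exponentially stable finite-dimensional linear plant satisfies
\[
\mut(M)\ge c_pM^{\alpha_p}\,\mue(M+1).
\]
\item[(ii)] Some exponentially stable finite-dimensional linear plant satisfies
\[
\mup(M)\ge c_pM^{1/2-1/p}\,\mue(M+1).
\]
\end{itemize}
All these gains are positive and finite. The event-triggered schemes that give the inequalities transmit only the state, have zero bias, and have MIET $M+1$ for disturbances of every size.
\end{thm}

Gains are unchanged by a rescaling of time, and $\mue$ is nondecreasing. Hence (i) shows that $\mut(\tau)/\mue(\tau)$ is unbounded over linear plants, for every $\tau$. For small $\varepsilon$, take $M=\lfloor1/\varepsilon\rfloor-1$ in (ii), so that $M/(1-\varepsilon)\le M+1$. Together with Theorem \ref{thm2}, this gives
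\[
\sup\ \frac{\mup((1-\varepsilon)\tau)}{\mue(\tau)}\ \asymp\ \varepsilon^{-(1/2-1/p)}\qquad(\varepsilon\to0).
\]
The supremum is over linear plants with $0<\mue(\tau)<\infty$, and the implied constants depend only on $p$.

\subsection{Nonlinear plants and comparison with existing results}

The periodic gain of the linearization can be realized on the plant itself. The proof is in the Appendix.

\begin{proposition}\label{prop}
Suppose $(A,B)$ is stabilizable and $\nu>\mup(\sigma)$. Then there are $\bar d>0$ and a feedback of the form (\ref{per}), with $\xi$ in place of $x$, under which (\ref{plant}) satisfies (\ref{gain}) with gain $\nu$ and $\eta=0$ whenever $\|d\|_\infty\le\bar d$.
\end{proposition}

We now relate the theorems to the closest earlier work.

$\bullet$ \cite{GM}: Theorem 2 of that paper enlarges the inter-event times to a value $\tau^\circ$ on a finite time interval. For plants of the form (\ref{plant}), Theorem \ref{thm1} limits any permanent enlargement. If $1<p\le2$ and the loop is internally $\Lp$-stable with gain $\mu_d$, then a MIET $\tau^\circ$ requires $\mup(\tau^\circ)\le C_p\mu_d$. This holds however large the bias and however small the disturbance bound. Theorem \ref{thm2} gives the corresponding limit for $p>2$.

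$\bullet$ \cite{dolk,abdelrahim}: These limits depend only on the MIET that is achieved. It makes no difference whether it is imposed by a dwell-time or results from a threshold.

$\bullet$ \cite{mirkin,AH,AH2}: The case $p=2$ of Theorem \ref{thm1} is the expected counterpart of these results for the MIET. The main new content lies at $p\ne2$. In particular, the scheme of Theorem \ref{thm3} has a smaller gain than optimal periodic control and transmits at a strictly smaller rate for every disturbance. Thus the conclusion of \cite{AH} does not carry over to continuous-time plants with $p>2$. The device of letting the disturbance test whether the scheduler would transmit also appears in \cite{AH}.

\section{Example}\label{sec:ex}

This section proves Theorem \ref{thm3}. In the plants below, the controller can cancel a disturbance if it learns of it within $M-2$ time units. When the gaps are close to $M$, only disturbances that arrive just after a transmission escape. The plant delays the escaped errors so that they coincide if their arrival times follow one of a list of patterns. A fixed schedule is exposed to some pattern in full. A sensor that watches the disturbance can move its transmissions away from the patterns being used.

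\subsection{System model}

Put $q=p/2>1$, $n=M^2$, $R=\lceil\sqrt M\rceil$ and $H=2nR^2$, so that $2nM\le H\le8nM$. The symbol $\lesssim$ hides constants that depend only on $p$. A \emph{pattern} is a sequence $P=(P_1,\dots,P_n)$ with
\[
P_j\in2(j-1)M+\{0,\dots,M-1\}.
\]
Thus $M<P_{j+1}-P_j<3M$ and $0\le P_j<H$. A plant is specified by a set $\cP$ of patterns and by $m$-element sets $K_P\subset\{0,\dots,H-1\}$, one for each $P\in\cP$.

For part (ii), $\cP$ consists of the single pattern $P_j=2(j-1)M$, with $m=1$ and $K_P=\{0\}$. For part (i), $\cP$ consists of all $M^n$ patterns, $m=2nR$, and the sets come from the following lemma. They form an optical orthogonal code \cite{chung}, and the standard random construction is given in the Appendix.

\begin{lem}\label{lem:code}
Let $m=2nR$ and $\beta=(11+\log_2M)/R$. The sets $K_P$ can be chosen so that $|K_P\cap(K_{P'}+l)|\le\beta m$ for all patterns $P,P'$ and integers $l$, unless $P=P'$ and $l=0$.
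\end{lem}

Let $\rho_l=4\cdot1_{[l,l+1/4]}$ for integers $l\ge0$, and let $N_0=|\cP|nm$. The span of $e^{-t},e^{-2t},\dots$ is dense in $\mathcal L_1[0,\infty)$. Choose $\psi_l$ in this span with $\|\psi_l-\rho_l\|_1\le1/N_0$. The plant has a scalar disturbance $d_{P,j}$ and a scalar control $u_{P,j}$ for each $P\in\cP$ and $1\le j\le n$. Its output is $z=(e,\hat z)$, where
\begin{equation}\label{ex}
e_{P,j}=\psi_{M-2}*d_{P,j}-u_{P,j},\qquad
\hat z_{P,j,y}=\psi_{H+y-P_j}*e_{P,j}\quad(y\in K_P).
\end{equation}
Realizing each exponential by a first-order filter gives an exponentially stable linear plant. Some state components obey $\dot x=-kx+d_{P,j}$, so a sensor that watches the state knows the past of $d$.

Define the delay operator $\cW$ by $(\cW e)_{P,j,y}=e_{P,j}(\cdot-H-y+P_j)$, and let $z^\circ=\rho_0*\cW e$. Each of the $N_0$ components of $\hat z-z^\circ$ has norm at most $\|e\|_p/N_0$. Therefore
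\begin{equation}\label{ideal}
\|z^\circ\|_p\le2\|z\|_p,\qquad \|z\|_p\le\|z^\circ\|_p+2\|e\|_p .
\end{equation}

\subsection{Gain of time-triggered schemes}

Let $\cT$ be any set with gaps at least $M$ in part (i), and the set of multiples of $M$ in part (ii). Then some $P\in\cP$ satisfies
\begin{equation}\label{miss}
\cT\cap(P_j,P_j+M-1)=\emptyset\qquad(1\le j\le n).
\end{equation}
This is clear in part (ii). In part (i), put $s=2(j-1)M$. Take $P_j=s$ if $\cT$ misses $(s,s+M-1)$, and take $P_j=\lceil t\rceil$ if $t\in\cT$ lies in that interval.

For this $P$, apply $d_{P,j}=\lambda r_j1_{[P_j,P_j+1)}$ with independent uniform signs $r_j$, and set all other components to zero. Then $\|d\|_p=\lambda n^{1/p}$. By (S2) and (\ref{miss}), the control on $[0,P_j+M-1]$ does not depend on $r_j$. Hence
\[
\E[r_je_{P,j}]=\lambda\psi_{M-2}*1_{[P_j,P_j+1)}-v_j,\qquad v_j=0\ \text{ on }[0,P_j+M-1].
\]
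By Jensen's inequality, the vector signal with components $\E[r_jz^\circ_{P,j,y}]$ has norm at most $\E\|z^\circ\|_p$. Replacing $\psi_{M-2}$ by $\rho_{M-2}$ changes this signal by at most $\lambda$ in norm. After the replacement, component $(j,y)$ equals $\lambda$ on $H+y+M-2+[\frac12,1]$, an interval that does not depend on $j$. So the Euclidean norm is at least $\lambda\sqrt n$ on a set of measure $m/2$. By (\ref{ideal}),
\[
2\,\E\|z\|_p\ge\lambda\sqrt n\,(m/2)^{1/p}-\lambda .
\]
Letting $\lambda\to\infty$ removes any bias. For large $M$, the gain $\mu$ of every scheme with schedule $\cT$ thus satisfies
\begin{equation}\label{lower}
\mu^p\gtrsim m\,n^{q-1}.
\end{equation}

\subsection{Triggering rule}

Transmissions are grouped in blocks of $M$. Given phases $\theta_b\in[0,M]$ with $\theta_0=0$, put
\begin{equation}\label{times}
t_{bM+k}=(bM+k)(M+2)+\Big(1-\frac kM\Big)\theta_b+\frac kM\theta_{b+1},\qquad0\le k<M .
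\end{equation}
All gaps lie in $[M+1,M+3]$. At $t_k$ the sensor transmits the state. Until $t_{k+1}$ the actuator applies
\begin{equation}\label{ctrl}
u(t)=\int_0^{t_k}\psi_{M-2}(t-s)\,d(s)\,ds,
\end{equation}
which is the free response of the input filters from the transmitted state.

It remains to choose the phases. Define the exposed set and the escaped intensities by
\[
\Lambda=\bigcup_k[t_k,t_k+5),\qquad a_{P,j}=1_\Lambda\,d_{P,j}^2,\qquad a=\sum_{P,j}a_{P,j},
\]
so that $\|a\|_q^q\le\|d\|_p^p$. The load of pattern $P$ translated by $s\in\mathbb R$ is
\[
W_P(s)=\sum_ja_{P,j}(s+P_j).
\]
Let $G=M(M+2)$ and $J=3(M+2)$. The sensor monitors the dynamic variable
\[
Y(t)=\max_{P,j}\ \sum_{i\le j-J}a_{P,i}(t-P_j+P_i),
\]
which is the largest load accumulated, at least $J$ steps earlier, by a translated pattern through $t$. Since $JM=3G$, the value $Y(t)$ is known at time $t-3G$, and $Y=0$ before $3G$. Define
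\[
\Phi_b(\theta,\theta')=\sum_{k=0}^{M-1}\int_0^5Y(t_{bM+k}+s)^q\,ds,\qquad
\bar\Phi_b(\theta)=\frac1M\int_0^M\Phi_b(\theta,\theta')\,d\theta',
\]
where (\ref{times}) is evaluated with $(\theta,\theta')$ in place of $(\theta_b,\theta_{b+1})$. The continuous functions $\Phi_b$ and $\Phi_{b+1}$ involve $Y$ only before $(b+2)G+3$, so they are known at time $t_{bM}\ge bG$. At that time the sensor sets
\begin{equation}\label{rule}
\theta_{b+1}=\text{the least minimizer on $[0,M]$ of }\ \theta\mapsto\Phi_b(\theta_b,\theta)+\bar\Phi_{b+1}(\theta).
\end{equation}
This is an instance of the method of conditional expectations \cite{erdos}. Equations (\ref{times})--(\ref{rule}) define a scheme with MIET $M+1$.

\begin{lem}\label{lem:load}
Under the rule (\ref{rule}), the quantity $X=(\sum_P\int_{\mathbb R}W_P^q)^{1/q}$ satisfies $X\lesssim M^{1-1/q}\|a\|_q$.
\end{lem}

\begin{proof}
Let $\langle\Phi_b\rangle$ be the mean of $\Phi_b$ over $[0,M]^2$. A minimum does not exceed a mean, so
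\[
\Phi_b(\theta_b,\theta_{b+1})+\bar\Phi_{b+1}(\theta_{b+1})\le\bar\Phi_b(\theta_b)+\langle\Phi_{b+1}\rangle .
\]
Summing over $b$ and using $\Phi_0=0$ gives $\int_\Lambda Y^q\le\sum_b\langle\Phi_b\rangle$. A convex combination of two independent uniform variables on $[0,M]$ has density at most $2/M$. Hence the transmission with index $l$ contributes to $\sum_b\langle\Phi_b\rangle$ at most $10/M$ times the integral of $Y^q$ over $l(M+2)+[0,M+5]$. These intervals cover each point at most twice. Moreover, $Y(t)^q\le\sum_{P,j}W_P(t-P_j)^q$. Thus
\begin{equation}\label{Ybound}
\int_\Lambda Y^q\le\frac{20}M\int Y^q\le\frac{20n}MX^q=20MX^q .
\end{equation}

Next put $Q(t)=\sum_{l=0}^{3MJ}a(t-l)$. For each $t$, only $O(M)$ integers $l$ with $|l|\le3MJ$ satisfy $t+l\in\Lambda$. As $a$ vanishes outside $\Lambda$, H\"older's inequality gives
\begin{equation}\label{Qbound}
\int_\Lambda Q^q\lesssim M^{q-1}\int_\Lambda\sum_{l=0}^{3MJ}a(t-l)^q\,dt\lesssim M^q\|a\|_q^q .
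\end{equation}

Nonnegative numbers satisfy $(\sum_jx_j)^q\le q\sum_jx_j(\sum_{i\le j}x_i)^{q-1}$. Apply this to $W_P(s)$, and substitute $t=s+P_j$ in the $j$-th term. The inner sum is then at most $Y(t)+Q(t)$. Integrating, summing over $P$, and using H\"older's inequality with (\ref{Ybound}) and (\ref{Qbound}), we obtain
\[
X^q\le q\int_\Lambda a\,(Y+Q)^{q-1}\lesssim\|a\|_q\big(M^{1/q}X+M\|a\|_q\big)^{q-1}.
\]
If $M^{1/q}X\le M\|a\|_q$, the lemma holds at once. Otherwise $X^q\lesssim M^{1-1/q}\|a\|_qX^{q-1}$, and the lemma follows because $X$ is finite for $d\in\cD$.
\end{proof}

\subsection{Verification of the event-triggered gain}

For $t\in[t_k,t_{k+1})$, (\ref{ctrl}) gives $e(t)=\int_{t_k}^t\psi_{M-2}(t-s)d(s)\,ds$. Hence $\|e\|_p\le2\|d\|_p$, and likewise $\|u\|_p\le2\|d\|_p$. As the plant is stable, the second inequality of (\ref{gain}) holds with $\eta=0$. If $s\ge t_k$ and $\rho_{M-2}(t-s)\ne0$, then $s<t_k+5$. Componentwise, therefore,
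\[
|e_{P,j}|\le\rho_{M-2}*(1_\Lambda|d_{P,j}|)+|\psi_{M-2}-\rho_{M-2}|*|d_{P,j}| .
\]
The second term contributes at most $\|d\|_p$ to $\|z^\circ\|_p$. By Minkowski's inequality and (\ref{ideal}),
\begin{equation}\label{upper}
\|z\|_p\le\|\cW(1_\Lambda d)\|_p+5\|d\|_p .
\end{equation}
The definitions of $\cW$ and $W_P$ give
\[
\|\cW(1_\Lambda d)\|_p^p=\int_{\mathbb R}U^q,\qquad U(t)=\sum_P\sum_{y\in K_P}W_P(t-y).
\]

\begin{proof}[Proof of Theorem \ref{thm3}]
In part (ii) we have $\int U^q=X^q$. Lemma \ref{lem:load} and (\ref{upper}) give $\mue(M+1)^p\lesssim M^{q-1}$, while (\ref{lower}) gives $\mup(M)^p\gtrsim M^{2(q-1)}$. Since $(q-1)/p=1/2-1/p$, this proves (ii).

For part (i), fix $s_0\in[0,1)$ and work on the lattice $s_0+\mathbb Z$. There
\[
U=\sum_{P}\sum_{s\in s_0+\mathbb Z}W_P(s)\,1_{s+K_P}.
\]
Let $U_k$ be the part of this sum with $s\in[kH,(k+1)H)$. Let $S_k$ and $S_k^*$ be the sum and the maximum of its coefficients $W_P(s)$. The function $U_k$ is supported in $[kH,(k+2)H)$, so $U^q\le2^{q-1}\sum_kU_k^q$. With sums over the lattice, Lemma \ref{lem:code} gives
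\[
U_k\le S_k,\qquad\sum_tU_k(t)=mS_k,\qquad\sum_tU_k(t)^2\le mS_k(S_k^*+\beta S_k).
\]
Let $\vartheta=\min\{1,q-1\}$. For $q\ge2$ combine the first and third bounds. For $q<2$ apply H\"older's inequality to the second and third. In both cases,
\begin{equation}\label{local}
\sum_tU_k(t)^q\le m\,S_k^{q-\vartheta}(S_k^*+\beta S_k)^\vartheta .
\end{equation}
Now $S_k$ is at most the sum of $a(t)$ over the lattice points in $[kH,(k+2)H)$, and only $O(n)$ of these points lie in $\Lambda$. With Lemma \ref{lem:load}, this gives
\[
\int_0^1\sum_kS_k^q\,ds_0\lesssim n^{q-1}\|a\|_q^q,\qquad
\int_0^1\sum_k(S_k^*)^q\,ds_0\le X^q\lesssim(n/M)^{q-1}\|a\|_q^q .
\]
Sum (\ref{local}) over $k$, integrate over $s_0$, and apply H\"older's inequality to get
\[
\int_{\mathbb R}U^q\lesssim m\,n^{q-1}\big(M^{-(1-1/q)}+\beta\big)^\vartheta\|d\|_p^p .
\]
We have $\beta\lesssim M^{-1/3}$. Put $\alpha_p=\frac\vartheta p\min\{1-\frac1q,\frac13\}$. Then (\ref{upper}) yields $\mue(M+1)^p\lesssim m\,n^{q-1}M^{-p\alpha_p}$, and comparison with (\ref{lower}) proves (i).

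All gains are finite because $u=0$ is allowed. They are positive by (\ref{lower}) and Theorem \ref{thm2}.
\end{proof}

\section{Conclusion}

At a guaranteed minimum inter-event time, the worst-case value of event triggering for linear plants depends on the exponent of the performance norm. For $1<p\le2$ it is at most a factor of three in gain, relative to periodic feedback with a generalized hold. For $2<p<\infty$ it is unbounded, even relative to the best fixed schedule, and shortening the period by a fraction $\varepsilon$ reduces it to the exact order $\varepsilon^{-(1/2-1/p)}$. The upper bounds concern guarantees, and they do not exclude savings on typical disturbances or under an average-rate constraint.

Several questions remain. We do not know the best constant for $1<p<2$, or whether it exceeds one, and we have not treated $p=1$ or $p=\infty$. The periodic feedback is obtained by an existence argument. Finally, the plants of Section \ref{sec:ex} have very large dimension, and it would be useful to know how the advantage grows with the order of the plant.

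\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
For the given scheme, let $\mathcal J(d)=\|z\|_p^p-\mu^p\|d\|_p^p$. Its supremum $\mathcal J^*$ over $d\in\cD$ with $\|d\|_\infty\le\bar d$ is finite. Let $0<\lambda\le\bar d/L$, and choose such a disturbance $d^*$ with $\mathcal J(d^*)\ge\mathcal J^*-\lambda^{2p}$. The corresponding $z$ and $\xi$ lie in $\Lp$. Hence there is a time $s$, beyond the support of $d^*$, with $\int_s^\infty|z|^p\le\lambda^{2p}$ and $|\xi(s)|\le\lambda^2$.

Given $d$ with $\|d\|_\infty\le L$, run the scheme on $d^*+\lambda d(\cdot-s)$, obtaining $u,\cT,\xi,z$. Define the new map by
\[
u^d=\lambda^{-1}u(s+\cdot),\qquad\cT^d=(\cT-s)\cap[0,\infty).
\]
It inherits (S1), (S2) and the spacing $\tau$. To prove the norm bound we may assume, by causality, that $d$ is supported in $[0,T]$. The trajectory before $s$ is the one produced by $d^*$, so the definition of $\mathcal J^*$ gives
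\begin{equation}\label{tail}
\int_s^\infty|z|^p\le\mu^p\lambda^p\|d\|_p^p+2\lambda^{2p}.
\end{equation}

The following estimates are uniform in $d$ as $\lambda\to0$. By (\ref{reg}) and (\ref{tail}), $\|u^d\|_{p,T}=O(1)$. As long as $|\xi|\le1$, the speed $|\dot\xi|$ is at most a constant times $|\xi|+\lambda L+|u|$. Gronwall's inequality therefore gives $|\xi|=O(\lambda)$ on $[s,s+T]$. By differentiability at the origin, $\lambda^{-1}\xi(s+\cdot)$ solves the state equation of (\ref{lin}) with inputs $(d,u^d)$, an initial state of size $O(\lambda)$, and an additive error of size $o(1)$ in $\Lp[0,T]$. The output equation has an error of the same kind. Thus
\[
\|\lambda^{-1}z(s+\cdot)-Z(d,u^d)\|_{p,T}=o(1).
\]
With (\ref{tail}), this gives $\|Z(d,u^d)\|_{p,T}\le\mu\|d\|_p+o(1)$. Take $\lambda$ small.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:minimax}]
A \emph{strategy} on $\mathcal A\subset\cD$ is a family $(u^d)_{d\in\mathcal A}$ of controls in $\Lp$ such that $u^d=u^{d'}$ on $[0,(j+1)\sigma)$ whenever $d=d'$ on $[0,j\sigma)$, for every $j\ge0$. Strategies form a linear space.

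Let $\mathcal A$ be finite, and let $[0,T]$, with $T=N\sigma$, contain the supports of its elements. The functions $\varphi_d(u)=\|Z(d,u^d)\|_{p,T}^p-\nu^p\|d\|_p^p$ are convex and bounded below. By hypothesis, $\inf_u\sum_d\pi_d\varphi_d(u)\le0$ for every strictly positive probability vector $\pi$. We claim that $\inf_u\max_d\varphi_d(u)\le0$. If the infimum were $\delta>0$, the convex set $\{y\in\mathbb R^{\mathcal A}:y\ge\varphi(u)\text{ for some }u\}$ would miss $(-\infty,\delta)^{\mathcal A}$. Separation would give a probability vector $\pi$ with $\sum_d\pi_d\varphi_d(u)\ge\delta$ for all $u$. Mixing $\pi$ with a small multiple of the uniform vector would then contradict the hypothesis.

So for $0<\delta\le1$ some strategy on $\mathcal A$, vanishing after $T$, satisfies $\|Z(d,u^d)\|_{p,T}\le\nu\|d\|_p+\delta$. By (\ref{reg}), each $u^d$ lies in the ball of radius $(\nu\|d\|_p+1)/c$ in $\Lp$, which is weakly compact. Consider the product of these balls over all $d\in\cD$. For each triple $(\mathcal A,T,\delta)$, the strategy constraints and the norm bounds define a nonempty closed subset of the product. These subsets have the finite intersection property. Tychonoff's theorem gives a strategy on $\cD$ with $\|Z(d,u^d)\|_p\le\nu\|d\|_p$ for all $d$.

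It remains to obtain a state feedback. Let $V(x)\in[0,\infty]$ be the infimum of the numbers $V$ for which some strategy on $\cD$, applied to (\ref{lin}) from the initial state $x$, gives
\[
\|z\|_p^p\le\nu^p\|d\|_p^p+V\qquad\text{for all }d\in\cD .
\]
We have shown that $V(0)=0$. The same compactness argument shows that the infimum is attained when it is finite. In that case, let $\kappa(x)$ be the control of an optimal strategy on $I_0$, which does not depend on $d$. Otherwise put $\kappa(x)=0$. For each disturbance on $I_0$, the continuation of the optimal strategy is a strategy from the resulting state $x(\sigma)$. Hence
\begin{equation}\label{diss}
V(x(\sigma))+\|z\|_{p,\sigma}^p\le V(x)+\nu^p\|d\|_{p,\sigma}^p .
\end{equation}
Summing (\ref{diss}) along the closed loop (\ref{per}) from $x(0)=0$ gives $\|z\|_p\le\nu\|d\|_p$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
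Augment the output as in (\ref{reg}), with $c$ so small that some feedback (\ref{per}) gives (\ref{lin}) a gain $\nu_0<\nu$. Define $V$ and $\kappa$ as in the preceding proof, at a level $\nu_1\in(\nu_0,\nu)$. The numbers $k_i$ below are positive constants that depend on the plant and on these choices.

Adding an open-loop stabilizing control for the initial state $x$ gives a strategy with $\|z\|_p\le\nu_0\|d\|_p+k_1|x|$. Hence $V$ is finite. It is convex, because strategies form a linear space, and it is homogeneous of degree $p$. Consequently,
\[
|V(x)-V(x')|\le k_2(|x|+|x'|)^{p-1}|x-x'| .
\]
By (\ref{reg}) and the state equation,
\begin{equation}\label{obs}
|x|^p\le k_3\big(\|z\|_{p,\sigma}^p+\|d\|_{p,\sigma}^p\big).
\end{equation}
Taking $d=0$ in (\ref{diss}) shows that $V(x)$ is comparable to $|x|^p$ and that $\|\kappa(x)\|_{p,\sigma}\le k_4|x|$.

Apply $\kappa(x)$ to (\ref{plant}) for one period, starting from $\xi=x$. As $|x|+\|d\|_\infty\to0$, Gronwall's inequality shows that the final state, and the output in $\Lp[0,\sigma]$, differ from those of (\ref{lin}) by $o(|x|+\|d\|_{p,\sigma})$. So (\ref{obs}) holds for (\ref{plant}) with a larger constant. Given $\delta\in(0,1)$, it follows from (\ref{diss}) that
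\[
V(\xi(\sigma))+(1-\delta)\|z\|_{p,\sigma}^p\le V(x)+(\nu_1^p+\delta)\|d\|_{p,\sigma}^p
\]
whenever $|x|+\|d\|_\infty$ is small enough. Choose $\delta$ with $\nu_1^p+\delta\le(1-\delta)\nu^p$. By (\ref{obs}), we also have $V(\xi(\sigma))\le(1-k_5)V(x)+k_6\|d\|_\infty^p$ with $k_5<1$. A small sublevel set of $V$ is thus invariant at the sampling times if $\bar d$ is small. Summing the displayed inequality over the periods completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:code}]
Split $\{0,\dots,H-1\}$ into $m$ consecutive cells of $R$ integers. Let $K_P$ contain one uniformly chosen point of each cell, independently for all cells and patterns. Fix $P,P',l$. If $P=P'$, we may assume $l>0$ by symmetry. Reveal $K_{P'}$ first if $P'\ne P$, and then reveal the points of $K_P$ from left to right. At each step, at most two points of the current cell can belong to $K_{P'}+l$, and they are determined by what has been revealed. So $|K_P\cap(K_{P'}+l)|$ is stochastically dominated by a binomial variable with parameters $m$ and $2/R$.

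By the Chernoff bound, the intersection has more than $\beta m$ points with probability at most
\[
\big(2e/(\beta R)\big)^{\beta m}\le2^{-\beta m}=2^{-22n}M^{-2n}.
\]
Only shifts with $|l|<H$ matter, so there are fewer than $2HM^{2n}$ triples. Since $2H\,2^{-22n}<1$, some choice of the sets works for all of them.
\end{proof}

\begin{thebibliography}{99}

\bibitem{abdelrahim}
M.~Abdelrahim, R.~Postoyan, J.~Daafouz, and D.~Ne\v{s}i\'c, ``Robust event-triggered output feedback controllers for nonlinear systems,'' \emph{Automatica}, vol.~75, pp.~96--108, 2017.

\bibitem{abernethy}
J.~Abernethy, A.~Agarwal, P.~L. Bartlett, and A.~Rakhlin, ``A stochastic view of optimal regret through minimax duality,'' \emph{Proc. Conf. Learning Theory}, 2009.

\bibitem{AH}
D.~J. Antunes and J.~P. Hespanha, ``Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate,'' arXiv:2310.17033, 2023.

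\bibitem{AH2}
D.~J. Antunes and J.~P. Hespanha, ``Optimal sampling schedules for $h_2$ and $h_\infty$ state-feedback control,'' arXiv:2310.17031, 2023.

\bibitem{arveson}
W.~Arveson, ``Interpolation problems in nest algebras,'' \emph{J. Funct. Anal.}, vol.~20, pp.~208--233, 1975.

\bibitem{astrom}
K.~J. \AA str\"om and B.~Bernhardsson, ``Comparison of periodic and event based sampling for first order stochastic systems,'' \emph{Proc. IFAC World Congress}, pp.~301--306, 1999.

\bibitem{balaghi}
M.~Balaghiinaloo, D.~J. Antunes, and W.~P.~M.~H. Heemels, ``An $\ell_2$-consistent event-triggered control policy for linear systems,'' \emph{Automatica}, vol.~125, 2021.

\bibitem{bergh}
J.~Bergh and J.~L\"ofstr\"om, \emph{Interpolation Spaces: An Introduction}. Springer, 1976.

\bibitem{borgers}
D.~P. Borgers and W.~P.~M.~H. Heemels, ``Event-separation properties of event-triggered control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~10, pp.~2644--2656, 2014.

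\bibitem{burkholder}
D.~L. Burkholder, ``Sharp inequalities for martingales and stochastic integrals,'' \emph{Ast\'erisque}, vol.~157--158, pp.~75--94, 1988.

\bibitem{chung}
F.~R.~K. Chung, J.~A. Salehi, and V.~K. Wei, ``Optical orthogonal codes: Design, analysis, and applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~3, pp.~595--604, 1989.

\bibitem{dolk}
V.~S. Dolk, D.~P. Borgers, and W.~P.~M.~H. Heemels, ``Output-based and decentralized dynamic event-triggered control with guaranteed $\Lp$-gain performance and Zeno-freeness,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~1, pp.~34--49, 2017.

\bibitem{erdos}
P.~Erd\H{o}s and J.~L. Selfridge, ``On a combinatorial game,'' \emph{J. Combin. Theory Ser. A}, vol.~14, pp.~298--301, 1973.

\bibitem{GM}
M.~Ghodrat and H.~J. Marquez, ``Event-triggered design with guaranteed minimum inter-event times and $\Lp$ performance,'' arXiv:1908.00260, 2019.

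\bibitem{girard}
A.~Girard, ``Dynamic triggering mechanisms for event-triggered control,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~7, pp.~1992--1997, 2015.

\bibitem{mi}
L.~Mi and L.~Mirkin, ``$H_\infty$ event-triggered control with performance guarantees vis-\`a-vis the optimal periodic solution,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~1, pp.~63--74, 2022.

\bibitem{mirkin}
L.~Mirkin, ``Intermittent redesign of analog controllers via the Youla parameter,'' arXiv:1510.00184, 2015.

\bibitem{parrott}
S.~Parrott, ``On a quotient norm and the Sz.-Nagy--Foia\c{s} lifting theorem,'' \emph{J. Funct. Anal.}, vol.~30, pp.~311--328, 1978.

\bibitem{tabuada}
P.~Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~9, pp.~1680--1685, 2007.

\bibitem{wang}
X.~Wang and M.~Lemmon, ``Self-triggered feedback control systems with finite-gain $\mathcal L_2$ stability,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~3, pp.~452--467, 2009.

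\end{thebibliography}

\end{document}
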